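# Order-optimal parameter choice for each noise vector in linear ill-posed problems with exact or overestimated noise level

Claude

*Autonomous unpublished manuscript*

*MSC:* 65J20, 47A52

*Keywords:* Ill-posed problem, Noise level, Tikhonov regularization, Monotone error rule, Conjugate gradients, Oracle inequality

## Abstract

For linear ill-posed problems in Hilbert spaces we determine, up to constants, the accuracy attainable for an individual noise vector $\xi$ when only a bound $\delta\ge\|\xi\|$ is known. It is obtained by replacing $\delta$ in the usual oracle inequality by an effective noise level, which can be arbitrarily smaller. A spectral cut-off rule attains the resulting bound with constant 5 for every operator, solution and noise vector. A matching lower bound holds on every source set, at the same noise vector, for all methods whose output is bounded by a fixed multiple of the norm of the solution. These include all quasi-optimal rules. The same noise term is attained by the modified discrepancy and monotone error rules in the Tikhonov method, and by the Landweber and conjugate gradient methods with a shortened last step, provided that the safety factor equals one. It follows that overestimating the noise level acts like additional worst-case noise of norm $(\delta^2-\|\xi\|^2)^{1/2}$. For white noise and singular values $j^{-\gamma}$, $\gamma>1/2$, we find how precisely these methods must know the noise level in order to reach the statistical minimax rate.

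## 1. Introduction

Let $A\in\mathcal L(H,F)$ act between real Hilbert spaces, and let $u_*$ be the minimum-norm solution of

$$Au=f,\qquad f\in\mathcal R(A).\tag{1}$$

Nothing is assumed about the range or the kernel of $A$. We are given data $\tilde f=f+\xi$ and a noise level $\delta$. Unless stated otherwise, $\|\xi\|\le\delta$. The noise level is *exact* if equality holds and *overestimated* otherwise. The Tikhonov approximation is

$$u_\alpha=(\alpha I+A^*A)^{-1}A^*\tilde f$$

(see [1]), and $u_\alpha^+$ denotes the same element formed with $f$. We also use the operators

$$B_\alpha=\sqrt\alpha\,(\alpha I+AA^*)^{-1/2},\qquad D_\alpha=I-B_\alpha^2 .$$

Many a posteriori rules find $\alpha$ from an equation $d(\alpha)=b\delta$ with a safety factor $b$. The following ones are relevant here.

(1) *Discrepancy principle (rule D)* [2]: $d_{\rm D}(\alpha)=\|Au_\alpha-\tilde f\|$.

(2) *Modified discrepancy principle (rule MD)* [3,4]: $d_{\rm MD}(\alpha)=\|B_\alpha(Au_\alpha-\tilde f)\|$.

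(3) *Monotone error rule (rule ME)* [5]: $d_{\rm ME}(\alpha)=d_{\rm MD}(\alpha)^2/\|B_\alpha^2(Au_\alpha-\tilde f)\|$.

(4) *The family of Hämarik, Palm and Raus* [6]. Its functions are built from quotients of norms $\|D_\alpha^kB_\alpha^l(Au_\alpha-\tilde f)\|$, and it contains rules MD and ME.

The standard measure of quality for such rules comes from [7].

**Definition 1.** A rule is *quasi-optimal* if there is a constant $C$ such that, whenever $\|\xi\|\le\delta$, its parameter $\hat\alpha$ satisfies

$$\|u_{\hat\alpha}-u_*\|\le C\inf_{\alpha>0}\Big\{\|u_\alpha^+-u_*\|+\frac{\delta}{2\sqrt\alpha}\Big\}.\tag{2}$$

Rules MD and ME are quasi-optimal [7]. However, estimates of this type do not describe how the error depends on the accuracy of $\delta$. If $\delta$ grows from $\|\xi\|$ to $1.1\|\xi\|$, the right-hand side of (2) grows by at most 10%. In the experiments of [6, Tables 2 and 4, $p=0$] this change raises the average error ratio of rule D from 1.25 to 1.58, whereas for the rule R(2,1) proposed there it raises the ratio from 1.55 to 1.58. Thus the classical rule gains something from an exact noise level and loses it almost at once. The paper [6] looks for rules that are less sensitive to $\delta$, and closes by asking about stochastic noise.

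This leads to a basic question. What accuracy is attainable for a given noise vector and a given $\delta$, and which rule attains it? We answer it for a class much wider than the quasi-optimal rules.

**Definition 2.** A *method* is an arbitrary map $(y,\delta)\mapsto R(y,\delta)\in H$. It is *$K$-bounded*, where $K\ge1$, if

$$\|R(y,\delta)\|\le K\|u\|\quad\text{whenever }\|Au-y\|\le\delta.\tag{3}$$

Letting $\alpha\to\infty$ in (2) shows that every quasi-optimal rule gives a $(C+1)$-bounded method.

Put $w_\alpha=\|D_\alpha^{1/2}\xi\|$ and define the *effective noise level*

$$\delta_\alpha=\big(\delta^2-\|B_\alpha\xi\|^2\big)^{1/2}=\big(\delta^2-\|\xi\|^2+w_\alpha^2\big)^{1/2}.\tag{4}$$

It depends on the unknown $\xi$, so no rule can use it. Let $E_\alpha$ and $F_\alpha$ be the spectral projections of $A^*A$ and $AA^*$ for the interval $[0,\alpha)$, and let

$$\Psi(u_*,\xi,\delta)=\inf_{\alpha>0}\max\Big\{\|E_\alpha u_*\|,\ \frac{\delta_\alpha}{\sqrt\alpha}\Big\}.\tag{5}$$

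Our main results are the following.

- An explicit rule for the spectral cut-off has error at most $5\Psi$ for all $A$, $u_*$ and $\|\xi\|\le\delta$ (Theorem 1).
- At the same noise vector, every $K$-bounded method has worst-case error at least $\Psi/(4K)$ over the solutions $sE_\alpha u_*$ with $|s|\le1$, $\alpha>0$ (Theorem 2). So the cut-off rule is order-optimal among bounded methods on every source set, for each noise vector separately. It also yields a Tikhonov rule with the same property among bounded Tikhonov rules (Corollary 2).
- With $b=1$, rules MD and ME satisfy (2) with $\delta_\alpha$ in place of $\delta$ (Theorem 3). The Landweber and conjugate gradient methods satisfy a similar estimate if the last step is shortened so that the discrepancy equals $\delta$ (Theorem 4).

Without a noise level no convergent rule exists in general [8]. For an approximately known level, convergence is proved in [9,6], and worst-case errors of an a priori choice with a wrong level are studied in [10]. Estimates depending on the individual noise vector are known for heuristic rules, under restrictions on both the noise and the solution (see [11]). Sharper rates under weak or random noise are usually obtained from rules that take a weak norm or a model of the noise as input [12,13].

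The closest earlier work concerns early stopping under Gaussian white noise of variance $\sigma^2$ in $\mathbb R^N$. Blanchard, Hoffmann and Reiß [14] compare the squared discrepancy with $N\sigma^2$ and obtain oracle inequalities with a remainder governed by $\sigma^2\sqrt N$. This remainder is unavoidable for sequential cut-off rules [15]. Hucker and Reiß [16] treat conjugate gradients. Their Lemma 5.6 bounds the prediction error at an oracle index for each realization, with a noise term equivalent to $w_\alpha$. Their statistical bounds for the reconstruction error assume Gaussian noise and polynomial spectral decay. We borrow their interpolation of iterates and their form of Nemirovskii's inequality [17]. We know of no earlier matching upper and lower bounds that hold for every operator and every individual noise vector.

The rules are formulated in Section 2. Section 3 contains four lemmas and Section 4 the main theorems. Section 5 treats inexact noise levels and random noise.

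## 2. Motivation of the effective noise level and formulation of the rules

Formula (4) has a simple interpretation. The element $g=(\alpha I+A^*A)^{-1}A^*\xi$ has norm at most $\delta_\alpha/\sqrt\alpha$, and $\xi-Ag=B_\alpha^2\xi$. If $Ag$ is regarded as signal, the remaining noise uses at most $\|B_\alpha\xi\|^2$ of the admitted squared norm $\delta^2$. The rest, $\delta_\alpha^2$, can conceal a true component of the solution that has norm $\delta_\alpha/\sqrt\alpha$ and lies in $\mathcal R(E_\alpha)$.

All rules below use $b=1$. The spectral cut-off approximation is $v_\alpha=A^+(I-F_\alpha)\tilde f$, where $A^+$ is the Moore–Penrose inverse.

**Rule C.** *Let $d_{\rm C}(\alpha)=\|B_\alpha(Av_\alpha-\tilde f)\|=\|B_\alpha F_\alpha\tilde f\|$. Take $\alpha_{\rm C}=\sup\{\alpha:d_{\rm C}(\alpha)\le\delta\}$ and return $v_{\alpha_{\rm C}}$.*

The factor $B_\alpha$ cannot be omitted. For $A=1$, $\xi=\delta$ and a tiny $u_*>0$, the plain discrepancy would lead to the output $u_*+\delta$, which violates (3).

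**Rule CT.** *In the Tikhonov method take a minimizer $\alpha_{\rm CT}\in[0,\infty]$ of $\|u_\alpha-v_{\alpha_{\rm C}}\|$.*

Here $u_\infty=0$. The value $u_0=A^+\tilde f$ is admitted when it exists; otherwise $\|u_\alpha\|\to\infty$ as $\alpha\to0$. Hence the minimum is attained. Comparing Tikhonov and cut-off approximations was proposed as a heuristic in [18].

**Rule DI.** *Let $x_0=0,x_1,\dots$ be the Landweber iterates with step $0<\omega\le\|A\|^{-2}$, or the conjugate gradient iterates for $A^*Au=A^*\tilde f$. Let $n$ be the first index with $\|Ax_n-\tilde f\|\le\delta$. Return $\hat u=(1-s)x_{n-1}+sx_n$, where $s\in(0,1]$ is chosen so that $\|A\hat u-\tilde f\|=\delta$.*

Two limiting cases need a convention. If $\|\tilde f\|\le\delta$, all rules return $0$. This corresponds to $\alpha=\infty$, with $B_\infty=F_\infty=I$. Next, let $Q$ be the orthoprojector onto $\mathcal N(A^*)$. If $\|Q\tilde f\|=\delta$, then $\xi=Q\xi$, and all rules are defined to return $A^+\tilde f=u_*$. In proving upper estimates we may therefore assume $\|Q\tilde f\|<\delta$.

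The functions $d_{\rm MD}\le d_{\rm ME}$ increase continuously from $\|Q\tilde f\|$ to $\|\tilde f\|$ (see [5]). So the parameters $\alpha_{\rm ME}\le\alpha_{\rm MD}$ are well defined. The function $d_{\rm C}$ is nondecreasing and left-continuous, with the same limits. Hence $\alpha_{\rm C}>0$ and $d_{\rm C}(\alpha_{\rm C})\le\delta$. The discrepancies of both iterations tend to $\|Q\tilde f\|$, so rule DI terminates.

## 3. Properties of the effective noise level

Throughout we write

$$\varphi(\alpha)=\|E_\alpha u_*\|,\qquad \psi(\alpha)=\delta_\alpha/\sqrt\alpha .$$

**Lemma 1.** *For every $\xi$ and $\alpha>0$,*

$$\|(\alpha I+A^*A)^{-1}A^*\xi\|\le\frac{w_\alpha}{\sqrt\alpha},\qquad\|(I-F_\alpha)\xi\|^2\le2w_\alpha^2,\qquad\|A^*F_\alpha\xi\|^2\le2\alpha w_\alpha^2.\tag{6}$$

*Let $\|\xi\|\le\delta$. Then $w_\alpha\le\delta_\alpha\le\delta$, the function $\delta_\alpha$ is continuous and nonincreasing, and $\sqrt\alpha\,\delta_\alpha$ is nondecreasing. Moreover,*

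$$\delta_\alpha^2\le\delta^2-\|B_\alpha F_\alpha\xi\|^2\le2\delta_\alpha^2,\tag{7}$$

$$\Psi(u_*,\xi,\delta)=\sup_{\alpha>0}\min\{\varphi(\alpha),\psi(\alpha)\}\le\|u_*\|.\tag{8}$$

**Proof.** We have $w_\alpha^2=\int\frac{\lambda}{\lambda+\alpha}\,d\|F_\lambda\xi\|^2$. The integrand is at least $\alpha\lambda/(\lambda+\alpha)^2$ everywhere, at least $1/2$ for $\lambda\ge\alpha$, and at least $\lambda/(2\alpha)$ for $\lambda<\alpha$. This gives (6). The assertions on $\delta_\alpha$ follow from the same formula and (4).

The middle term in (7) equals $\delta_\alpha^2+\|B_\alpha(I-F_\alpha)\xi\|^2$. Since $B_\alpha^2\le D_\alpha$ on $\mathcal R(I-F_\alpha)$, the last summand is at most $w_\alpha^2$.

As $\varphi$ is nondecreasing and $\psi$ is nonincreasing, $\min\{\varphi(\alpha),\psi(\alpha)\}\le\max\{\varphi(\beta),\psi(\beta)\}$ for all $\alpha,\beta$. So the supremum in (8) is at most $\Psi$. Conversely, let $0<c<\Psi$. Since $u_*\perp\mathcal N(A)$, we have $\varphi(\alpha)\to0$ as $\alpha\to0$, and therefore $\psi(\alpha)\ge\Psi$ for small $\alpha$. Also $\psi(\alpha)\to0$ as $\alpha\to\infty$. Hence $\psi(\alpha)=c$ for some $\alpha$. At this point $\varphi(\alpha)\ge\Psi$, so the minimum equals $c$. □

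The next lemma is a two-point argument like the classical one for the modulus of continuity [1, Section 3.2]. The difference is that the noise vector is prescribed.

**Lemma 2.** *Let $R$ be $K$-bounded, $\|\xi\|\le\delta$, $\alpha>0$ and $\beta=4K^2\alpha$. If*

$$\|Ah\|^2\le\alpha\|h\|^2\le\delta_\beta^2,\tag{9}$$

*then $\|R(Au+\xi,\delta)-u\|\ge\|h\|/2$ for $u=h$ or for $u=-h$. The second inequality in (9) holds whenever $\|h\|\le\psi(\alpha)/(2K)$.*

*If in addition $\langle Ah,\xi\rangle=0$, it suffices to require (3) for $\|\xi\|\le\|Au-y\|\le\delta$.*

**Proof.** Let $h\neq0$. Put

$$\kappa=\alpha\|h\|^2/\delta_\beta^2\in(0,1],\qquad g=\kappa(\beta I+A^*A)^{-1}A^*\xi .$$

By (6), $\|g\|\le\sqrt\kappa\,\delta_\beta/\sqrt\beta=\|h\|/(2K)$. Since $Ag=\kappa D_\beta\xi$ and $0\le\kappa D_\beta\le I$,

$$\|\xi-Ag\|^2\le\|\xi\|^2-\kappa w_\beta^2\le\delta^2-\kappa\delta_\beta^2\le\delta^2-\|Ah\|^2 .$$

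Choose $u=\pm h$ with $\langle Au,\xi-Ag\rangle\le0$, and let $y=Au+\xi$. Then $\|y-Ag\|\le\delta$. By (3), $\|R(y,\delta)\|\le K\|g\|\le\|h\|/2$, which proves the first claim. The second follows from $\delta_\beta\ge\delta_\alpha/(2K)$, a consequence of Lemma 1.

If $\langle Ah,\xi\rangle=0$, then $\|y\|\ge\|\xi\|$. By continuity, $\|\xi\|\le\|y-tAg\|\le\delta$ for some $t\in[0,1]$, and we use $tg$ instead of $g$. □

The remaining two lemmas are needed only for the iterative methods.

**Lemma 3.** *Let $\|\xi\|\le\delta$, $\|Av-\tilde f\|\le\delta$ and $z=v-u_*$. Then for every $\alpha>0$,*

$$\|(I-E_\alpha)z\|\le\sqrt2\,\psi(\alpha)+\big(2\psi(\alpha)^2+\|E_\alpha z\|^2\big)^{1/2}.$$

**Proof.** For every $y\in F$, the minimum of $\|y-Ag\|^2+\alpha\|g\|^2$ over $g\in H$ is $\|B_\alpha y\|^2$. Taking $y=F_\alpha\xi$, $g=E_\alpha z$ and using (7), we get

$$\|F_\alpha(Az-\xi)\|^2\ge\delta^2-2\delta_\alpha^2-\alpha\|E_\alpha z\|^2 .$$

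Since $\|Az-\xi\|\le\delta$, it follows that $\|(I-F_\alpha)(Az-\xi)\|^2\le2\delta_\alpha^2+\alpha\|E_\alpha z\|^2$. It remains to use $\sqrt\alpha\,\|(I-E_\alpha)z\|\le\|(I-F_\alpha)Az\|$ and the second inequality in (6). □

For conjugate gradients the following lemma is essentially [16, Lemma 4.5, Proposition 4.6 and Lemma 4.7]. We give a proof because the setting there is finite-dimensional.

**Lemma 4.** *Let $\|Q\tilde f\|<\delta<\|\tilde f\|$. Write the output of rule DI as $\hat u=g(A^*A)A^*\tilde f$, where $g$ is the polynomial generated by the iteration, and put $r(\lambda)=1-\lambda g(\lambda)$, $T=g(0)$. Then $T>0$, we have $0\le r\le1$ and $0\le g\le T$ on $[0,1/T]$, and*

$$\delta\le\|\exp(-TAA^*/2)\tilde f\|.\tag{10}$$

**Proof.** Let $d\pi=d\|F_\lambda\tilde f\|^2$, so that $\delta^2=\int r^2d\pi$. We claim that

$$r(\lambda)=\prod_{i=1}^n\Big(1-\frac\lambda{\tau_i}\Big),\quad0<\tau_1\le\dots\le\tau_n,\qquad\int r^2d\pi\le\int_{[0,\tau_1]}r\,d\pi.\tag{11}$$

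This implies the lemma, since then $T=\sum\tau_i^{-1}\ge\tau_1^{-1}$ and $\max\{0,1-T\lambda\}\le r(\lambda)\le\exp(-T\lambda)$ on $[0,\tau_1]$.

For the Landweber method $r(\lambda)=(1-\omega\lambda)^{n-1}(1-s\omega\lambda)$ and $\tau_1\ge\|A\|^2$, so (11) is clear.

For conjugate gradients $r=(1-s)r_{n-1}+sr_n$, where $r_k$ minimizes $\int r_k^2d\pi$ among polynomials of degree at most $k$ with $r_k(0)=1$. The measure $\lambda\,d\pi$ has at least $n$ support points, because otherwise the discrepancy of $x_{n-1}$ would be $\|Q\tilde f\|$. Hence $r_{n-1}$ and $r_n$ are orthogonal polynomials for $\lambda\,d\pi$, and their zeros are positive, simple and strictly interlacing [1, Chapter 7]. If $s<1$, then $r$ has sign $(-1)^{i-1}$ at the $i$th zero of $r_n$ and sign $(-1)^n$ at $+\infty$. So in all cases $r$ has $n$ positive zeros.

Let $q(\lambda)=r(\lambda)/(1-\lambda/\tau_1)$. This polynomial is a positive multiple of $r_{n-1}$ plus terms of lower degree. By orthogonality,

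$$\int rq\,\lambda\,d\pi=(1-s)\int r_{n-1}q\,\lambda\,d\pi\ge0 .$$

As $r=q-\lambda q/\tau_1$, we obtain $\int r^2d\pi\le\int rq\,d\pi$. Finally, $rq\le0$ on $[\tau_1,\infty)$ and $rq\le r$ on $[0,\tau_1]$. □

## 4. Error estimates and optimality of the rules

We begin with the matching upper and lower estimates. Neither requires an assumption on the operator or the solution.

**Theorem 1.** *If $\|\xi\|\le\delta$, then*

$$\|v_{\alpha_{\rm C}}-u_*\|\le5\,\Psi(u_*,\xi,\delta),\qquad\|u_{\alpha_{\rm CT}}-u_*\|\le\inf_{\alpha>0}\|u_\alpha-u_*\|+10\,\Psi(u_*,\xi,\delta).$$

*In particular, rule C is 6-bounded and rule CT is quasi-optimal.*

**Proof.** The two terms in $v_\alpha-u_*=-E_\alpha u_*+A^+(I-F_\alpha)\xi$ are orthogonal. So (6) gives

$$\|v_\alpha-u_*\|^2\le\varphi(\alpha)^2+2\psi(\alpha)^2.\tag{12}$$

Next we expand

$$d_{\rm C}(\alpha)^2=\|B_\alpha F_\alpha\xi\|^2+2\langle E_\alpha u_*,A^*B_\alpha^2\xi\rangle+\|B_\alpha AE_\alpha u_*\|^2 .$$

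The last term lies between $0$ and $\alpha\varphi(\alpha)^2/2$. By (6), $\|A^*B_\alpha^2\xi\|\le\sqrt\alpha\,w_\alpha\le\alpha\psi(\alpha)$. Together with (7) this yields

$$\psi^2-2\varphi\psi-\tfrac12\varphi^2\ \le\ \frac{\delta^2-d_{\rm C}(\alpha)^2}{\alpha}\ \le\ 2\psi^2+2\varphi\psi,\tag{13}$$

where $\varphi$ and $\psi$ are evaluated at $\alpha$. Fix $\alpha>0$ and put $m=\max\{\varphi(\alpha),\psi(\alpha)\}$.

Suppose first that $\alpha\le\alpha_{\rm C}$. We have $B_{\alpha_{\rm C}}^2\ge B_\alpha^2$, and $B_{\alpha_{\rm C}}^2\ge\frac12I$ on $\mathcal R(F_{\alpha_{\rm C}})$. Therefore

$$\delta^2\ge d_{\rm C}(\alpha_{\rm C})^2\ge d_{\rm C}(\alpha)^2+\tfrac12\|(F_{\alpha_{\rm C}}-F_\alpha)\tilde f\|^2\ge d_{\rm C}(\alpha)^2+\tfrac\alpha2\|v_\alpha-v_{\alpha_{\rm C}}\|^2 .$$

The right inequality in (13) gives $\|v_\alpha-v_{\alpha_{\rm C}}\|^2\le8m^2$. With (12) we obtain $\|v_{\alpha_{\rm C}}-u_*\|\le(\sqrt8+\sqrt3)m\le5m$.

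Now suppose that $\alpha>\alpha_{\rm C}$. For $\beta\in(\alpha_{\rm C},\alpha]$ we have $d_{\rm C}(\beta)>\delta$. The left inequality in (13) then gives $\psi(\beta)\le(1+\sqrt{3/2})\varphi(\beta)\le3m$. By continuity $\psi(\alpha_{\rm C})\le3m$, and (12) gives $\|v_{\alpha_{\rm C}}-u_*\|\le\sqrt{19}\,m\le5m$.

Taking the infimum over $\alpha$ proves the first estimate. The second follows from

$$\|u_{\alpha_{\rm CT}}-u_*\|\le\|u_\alpha-v_{\alpha_{\rm C}}\|+\|v_{\alpha_{\rm C}}-u_*\|\le\|u_\alpha-u_*\|+2\|v_{\alpha_{\rm C}}-u_*\| .$$

The last assertions follow from (8), from $\varphi(\alpha)\le2\|u_\alpha^+-u_*\|$ and from $\delta_\alpha\le\delta$. □

Call a set $M\subset\mathcal N(A)^\perp$ *solid* if $sE_\alpha u\in M$ for all $u\in M$, $|s|\le1$ and $\alpha>0$. Every source set $\{\phi(A^*A)v:\|v\|\le\rho\}$ with $\phi(0)=0$ is solid. The error of a method on $M$ *at the fixed noise vector* $\xi$ is

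$$\mathcal E(R;M,\xi,\delta)=\sup_{u\in M}\|R(Au+\xi,\delta)-u\| .$$

**Theorem 2.** *Let $R$ be $K$-bounded and $\|\xi\|\le\delta$. For every $u_*\perp\mathcal N(A)$, the set $M_*=\{sE_\alpha u_*:|s|\le1,\ \alpha>0\}$ satisfies*

$$\mathcal E(R;M_*,\xi,\delta)\ge\frac{\Psi(u_*,\xi,\delta)}{4K}.$$

**Proof.** Let $\alpha$ be such that $c=\min\{\varphi(\alpha),\psi(\alpha)\}>0$, and put

$$h=\frac{c}{2K\varphi(\alpha)}E_\alpha u_* .$$

Then $\pm h\in M_*$, $\|Ah\|^2\le\alpha\|h\|^2$ and $\|h\|=c/(2K)\le\psi(\alpha)/(2K)$. By Lemma 2 the error at $h$ or at $-h$ is at least $c/(4K)$. Now take the supremum over $\alpha$ and use (8). □

The method in Theorem 2 may be designed with full knowledge of $u_*$ and $\xi$, as long as it satisfies (3). One consequence is that no oracle inequality of the usual kind can be stronger in order than that of Theorem 1.

**Corollary 1.** *Let $\Theta(u,\xi,\delta)$ be defined for $u\perp\mathcal N(A)$ and $\|\xi\|\le\delta$, and suppose that*

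$$\Theta(sE_\alpha u,\xi,\delta)\le\Theta(u,\xi,\delta)\le\|u\|\qquad(|s|\le1,\ \alpha>0).$$

*If some method satisfies $\|R(Au+\xi,\delta)-u\|\le C\,\Theta(u,\xi,\delta)$ for all such $u,\xi,\delta$, then $\Psi\le4C(C+1)\Theta$ everywhere.*

**Proof.** The method is $(C+1)$-bounded, and its error on $M_*$ is at most $C\,\Theta(u_*,\xi,\delta)$. Apply Theorem 2. □

The conditions on $\Theta$ hold for $\Psi$ itself. They also hold for every bound $\inf_\alpha\{\|r_\alpha(A^*A)u\|+\chi(\alpha,\xi,\delta)\}$ that includes, possibly as a limit, the trivial choice $r=1$, $\chi=0$.

**Corollary 2.** *For every operator $A$, every solid set $M$, all $\|\xi\|\le\delta$ and every $K$-bounded method $R$,*

$$\mathcal E({\rm C};M,\xi,\delta)\le20K\,\mathcal E(R;M,\xi,\delta).$$

*If $R$ is a $K$-bounded parameter choice in the Tikhonov method, then also*

$$\mathcal E({\rm CT};M,\xi,\delta)\le(1+40K)\,\mathcal E(R;M,\xi,\delta).$$

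**Proof.** Theorem 2 gives $\sup_{u\in M}\Psi(u,\xi,\delta)\le4K\,\mathcal E(R;M,\xi,\delta)$. Combine this with Theorem 1, noting that a Tikhonov rule has error at least $\inf_\alpha\|u_\alpha-u_*\|$. □

**Remark 1.** The hard solutions in Theorem 2 are small, but they can be added to a smooth background $u^0\perp\mathcal N(A)$. Let a rule satisfy (2), and let $\omega_0$ be the infimum in (2) for $u^0$. Then $\|R(y,\delta)-u^0\|\le(C+1)\|g\|+C\omega_0$ whenever $\|A(u^0+g)-y\|\le\delta$. The proof of Lemma 2, with $K=C+1$, gives error at least $\|h\|/2-C\omega_0$ at one of the solutions $u^0\pm h$. For $u^0\in\mathcal R(A^*A)$ we have $\omega_0=O(\delta^{2/3})$.

Rule C needs the spectral decomposition. We now show that the classical rules attain the same noise term without it.

**Theorem 3.** (a) *Let $\|\xi\|\le\delta$, and let $\alpha_{\rm ME}$ and $\alpha_{\rm MD}$ be computed with $b=1$. Then every $\hat\alpha\in[\alpha_{\rm ME},\alpha_{\rm MD}]$ satisfies*

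$$\|u_{\hat\alpha}-u_*\|\le\inf_{\alpha>0}\Big\{\|u_\alpha^+-u_*\|+\frac{3\delta_\alpha}{\sqrt\alpha}\Big\}.\tag{14}$$

(b) *Let $\delta>0$ be arbitrary, possibly smaller than $\|\xi\|$. If $|\delta^2-\|\xi\|^2|\le w_\alpha^2$ for some $\alpha>0$, then rule MD with $b=1$ is well defined, and for this $\alpha$*

$$\|u_{\alpha_{\rm MD}}-u_*\|\le\|u_\alpha^+-u_*\|+\frac{4w_\alpha}{\sqrt\alpha}.\tag{15}$$

**Proof.** In case (a) fix any $\alpha>0$. In case (b) take the given $\alpha$ and put $\hat\alpha=\alpha_{\rm MD}$. In both cases $\|B_\alpha\xi\|\le\delta$, so $\delta_\alpha$ is defined by (4). Also $\|Q\tilde f\|\le\delta$, with equality only if $\xi=Q\xi$, so the conventions of Section 2 apply. We prove that

$$\|u_{\hat\alpha}-u_*\|\le\Big(\|u_\alpha-u_*\|^2+\frac{2\delta_\alpha^2}\alpha\Big)^{1/2}+\frac{w_\alpha}{\sqrt\alpha}.\tag{16}$$

Put $T=1/\alpha$ and $\hat t=1/\hat\alpha$. For $t\ge0$ let

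$$S_t=(I+tAA^*)^{-1},\qquad z_t=u_{1/t}-u_*,\qquad y_t=S_t^{3/2}\tilde f,\qquad\zeta_t=S_t^{1/2}\xi .$$

Then $d_{\rm MD}(1/t)=\|y_t\|$ and $d_{\rm ME}(1/t)=\|y_t\|^2/\|S_t^2\tilde f\|$. We have $z_t'=A^*S_t^2\tilde f$ and $Az_t=\xi-S_t\tilde f$. This gives the identity on which rule ME is based [5]:

$$\frac12\frac d{dt}\|z_t\|^2=\langle\xi,S_t^2\tilde f\rangle-\|y_t\|^2=\langle\zeta_t,y_t\rangle-\|y_t\|^2.\tag{17}$$

Let $T\le\hat t$ and $t\in[T,\hat t]$. In case (a) we have $d_{\rm ME}(1/t)\ge\delta\ge\|\xi\|$. In case (b) we have $\|y_t\|\ge\delta\ge\|\zeta_T\|\ge\|\zeta_t\|$. In either case (17) is nonpositive. So $\|z_{\hat t}\|\le\|z_T\|$, which implies (16).

Let $T>\hat t$ and $t\in[\hat t,T]$. Then $\|y_t\|\le\delta$ and $\|\zeta_t\|\ge\|\zeta_T\|$. Since $\zeta_t-y_t=S_t^{1/2}Az_t$, identity (17) gives

$$\frac12\frac d{dt}\|z_t\|^2=\|\zeta_t\|^2-\|y_t\|^2-\langle A^*S_t\xi,z_t\rangle\ge-\delta_\alpha^2-\|A^*S_t\xi\|\,\|z_t\| .$$

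For $\epsilon>0$, the function $\chi(t)=(\|z_t\|^2+2(t-\hat t)\delta_\alpha^2+\epsilon)^{1/2}$ therefore satisfies $\chi'(t)\ge-\|A^*S_t\xi\|$. Moreover, $\|A^*S_t\xi\|^2=-\frac d{dt}\|\zeta_t\|^2$. By the Cauchy–Schwarz inequality,

$$\chi(\hat t)-\chi(T)\le\int_0^T\|A^*S_t\xi\|\,dt\le\sqrt T\,\big(\|\xi\|^2-\|\zeta_T\|^2\big)^{1/2}=\frac{w_\alpha}{\sqrt\alpha}.$$

Letting $\epsilon\to0$ proves (16).

By (6), $\|u_\alpha-u_*\|\le\|u_\alpha^+-u_*\|+w_\alpha/\sqrt\alpha$. In case (a) we have $w_\alpha\le\delta_\alpha$, and (16) gives (14) with the constant $1+\sqrt3$. In case (b) we have $\delta_\alpha^2\le2w_\alpha^2$, and (16) gives (15) with the constant $1+\sqrt5$. □

**Remark 2.** The choice $b=1$ is essential. If $\xi\in\mathcal N(A^*)$, $\|\xi\|=\delta>0$ and $u_*\ne0$, the right-hand side of (14) vanishes. With any $b>1$, rules MD and ME choose $\alpha>0$ and have a nonzero error. So they satisfy no estimate of the form (14), whatever the constants.

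**Theorem 4.** *Let $\|\xi\|\le\delta$ and $\tilde\varphi(\alpha)=\|\exp(-A^*A/(4\alpha))u_*\|$. For the Landweber and conjugate gradient methods, rule DI gives*

$$\|\hat u-u_*\|\le13\inf_{\alpha>0}\max\Big\{\tilde\varphi(\alpha),\ \frac{\delta_\alpha}{\sqrt\alpha}\Big\}.$$

**Proof.** Take $g,r,T$ from Lemma 4 and put $\hat\alpha=1/T$. If $\|\tilde f\|\le\delta$, take $g=0$, $r=1$ and $\hat\alpha=\infty$ instead. Let $z=\hat u-u_*$ and $m(\alpha)=\max\{\tilde\varphi(\alpha),\psi(\alpha)\}$.

Let $\alpha\le\hat\alpha$. We have $E_\alpha z=-r(A^*A)E_\alpha u_*+g(A^*A)A^*F_\alpha\xi$. By Lemma 4 and (6),

$$\|E_\alpha z\|\le\exp(1/4)\,\tilde\varphi(\alpha)+\sqrt2\,\psi(\alpha)\le2.7\,m(\alpha).$$

Lemma 3 now gives $\|(I-E_\alpha)z\|\le4.5\,m(\alpha)$. Hence

$$\|z\|\le5.3\,m(\alpha)\qquad(\alpha\le\hat\alpha).\tag{18}$$

Let $\alpha>\hat\alpha$ and $G=\exp(-TAA^*/2)$. The inequalities $\exp(-T\lambda)\le(1+T\lambda)^{-1}$ and $\lambda\exp(-T\lambda/2)\le1/T$ imply

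$$\|G\xi\|\le\|B_{\hat\alpha}\xi\|,\qquad\|Gf\|^2\le\hat\alpha\,\tilde\varphi(\hat\alpha)^2,$$

$$|\langle Gf,G\xi\rangle|\le\tilde\varphi(\hat\alpha)\,\|A^*\exp(-3TAA^*/4)\xi\|\le\tilde\varphi(\hat\alpha)\sqrt{\hat\alpha}\,w_{\hat\alpha}.$$

Squaring (10) and inserting these bounds, we get $\psi^2\le2\tilde\varphi\psi+\tilde\varphi^2$ at $\hat\alpha$. Since $\tilde\varphi$ is nondecreasing,

$$m(\hat\alpha)\le(1+\sqrt2)\,\tilde\varphi(\hat\alpha)\le(1+\sqrt2)\,m(\alpha).$$

Applying (18) at $\hat\alpha$ gives $\|z\|\le13\,m(\alpha)$. □

For the sets $M_{p,\rho}=\{(A^*A)^{p/2}v:\|v\|\le\rho\}$ the results take a simple form: the classical balance equation $\rho\alpha^{(p+1)/2}=\delta$ is replaced by $\rho\alpha^{(p+1)/2}=\delta_\alpha$.

**Corollary 3.** *Let $p,\rho>0$, $\|\xi\|\le\delta$ and $\|Q\xi\|<\delta$. Let $\alpha_0$ be the unique solution of $\rho\alpha^{(p+1)/2}=\delta_\alpha$, and put $\varepsilon=\rho\alpha_0^{p/2}$.*

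(a) *The error $\mathcal E(\,\cdot\,;M_{p,\rho},\xi,\delta)$ is at most $5\varepsilon$ for rule C and at most $13\max\{1,p^{p/2}\}\varepsilon$ for rule DI. If $p\le2$, it is at most $4\varepsilon$ for rules MD and ME.*

(b) *If the spectrum of $A^*A$ meets $(\theta\alpha_0,\alpha_0)$, where $0<\theta<1$, then every $K$-bounded method has error at least $\theta^{p/2}\varepsilon/(4K)$.*

(c) *If the spectral subspace for this interval has dimension at least two, then* (b) *holds even when (3) is required only for $\|\xi\|\le\|Au-y\|\le\delta$.*

**Proof.** We have $\psi(\alpha_0)=\varepsilon$. For $u_*\in M_{p,\rho}$ we have $\varphi(\alpha_0)\le\varepsilon$ and $\tilde\varphi(\alpha_0)\le p^{p/2}\varepsilon$. If $p\le2$, also $\|u_{\alpha_0}^+-u_*\|\le\varepsilon$. So (a) follows from Theorems 1, 3 and 4.

For (b), take $h$ of norm $\theta^{p/2}\varepsilon/(2K)$ in the spectral subspace. Then $\pm h\in M_{p,\rho}$, and Lemma 2 applies with $\alpha=\alpha_0$. In case (c) we can also choose $h\perp A^*\xi$. □

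Under the condition in (c), an additional lower bound for $\|\xi\|$ therefore does not improve the order of the error.

## 5. Inexact noise level and random noise

The quantity

$$\Psi_0(u,\delta)=\Psi(u,0,\delta)=\inf_{\alpha>0}\max\{\|E_\alpha u\|,\delta/\sqrt\alpha\}$$

is the classical worst-case bound. It is the largest value of $\Psi(u,\xi,\delta)$ over $\|\xi\|\le\delta$.

**Theorem 5.** *Let $\|\xi\|\le\delta$, $\delta>0$ and $\Delta=(\delta^2-\|\xi\|^2)^{1/2}$. Then for every $u\perp\mathcal N(A)$,*

$$\max\{\Psi(u,\xi,\|\xi\|),\Psi_0(u,\Delta)\}\le\Psi(u,\xi,\delta)\le\Psi(u,\xi,\|\xi\|)+\Psi_0(u,\Delta).\tag{19}$$

*If $R$ is $K$-bounded for some $K$ and $M$ is solid, then*

$$\mathcal E(R;M,\xi,\delta)\ge\sup_{u\in M}\Psi_0(u,\Delta)\ge\frac\Delta\delta\sup_{u\in M}\Psi_0(u,\delta).\tag{20}$$

**Proof.** Estimate (19) follows from (8) and $\max\{w_\alpha,\Delta\}\le\delta_\alpha\le w_\alpha+\Delta$.

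For (20), let $u\in M$ and $\alpha>0$. Take a multiple $h$ of $E_\alpha u$ with $\|h\|=\min\{\|E_\alpha u\|,\Delta/\sqrt\alpha\}$ and $\langle Ah,\xi\rangle\le0$. Then $h\in M$ and $\|Ah+\xi\|\le\delta$. By (3), $R(Ah+\xi,\delta)=0$, so the error is $\|h\|$. Both inequalities now follow from (8). □

Thus overestimation acts like additional worst-case noise of norm $\Delta$. For $\delta=(1+\eta)\|\xi\|$ we have $\Delta\ge\sqrt{2\eta}\,\|\xi\|$, and this square root makes even a small overestimation costly. At $\eta=0.1$ the factor $\Delta/\delta$ already exceeds $0.41$. Every noise vector is then, up to an absolute constant, as harmful to a bounded method as the worst one is to rule C.

A guarantee against underestimation has the same price. Suppose that a method satisfies (3) whenever $\|Au-y\|\le(1+\eta)\delta$. Then Theorems 2 and 5 apply with $(1+\eta)\delta$ in place of $\delta$. So the method pays for $\Delta\ge\sqrt{2\eta}\,\delta$ even when the noise level is exact. Rule C, run with $(1+\eta)\delta$, attains this bound up to a constant.

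We turn to random noise. The upper estimates hold for each realization, so it is enough to control $\delta_\alpha$ at one value of $\alpha$. For instance, let $\mathbb E\|\xi\|^2<\infty$, $\Sigma=\mathbb E\,\xi\otimes\xi$ and $\delta=\|\xi\|$. Then (14) gives

$$\big(\mathbb E\|u_{\alpha_{\rm ME}}-u_*\|^2\big)^{1/2}\le\inf_{\alpha>0}\Big\{\|u_\alpha^+-u_*\|+3\sqrt{\operatorname{tr}(D_\alpha\Sigma)/\alpha}\Big\}.$$

This requires neither independence nor knowledge of $\Sigma$. For white noise and polynomially decaying singular values, the dependence on the accuracy of $\delta$ can be found explicitly.

**Theorem 6.** *Let $H=F=\mathbb R^N$, and let $A$ have singular values $j^{-\gamma}$, $j=1,\dots,N$, where $\gamma>1/2$. Let $\delta=(1+\eta)\|\xi\|$ with $0\le\eta\le1$. For $p,\sigma>0$ put*

$$n_*=\sigma^{-2/(2\gamma(p+1)+1)},\qquad L=\sigma^2(n_*+\eta N).$$

*There are constants $c_1,c_2>0$, depending only on $p$ and $\gamma$, with the following properties.*

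(a) *Let $\mathbb E\langle\xi,y\rangle^2\le\sigma^2\|y\|^2$ for all $y$. Then rules C and DI, and for $p\le2$ also rules MD and ME, satisfy*

$$\sup_{u\in M_{p,1}}\big(\mathbb E\|R(Au+\xi,\delta)-u\|^2\big)^{1/2}\le c_1L^{p/(2p+2)}.$$

(b) *Let $\xi$ be centred Gaussian with covariance $\sigma^2I$, and let $n_*\le N$ and $L\le1$. Then for every measurable $K$-bounded method this supremum is at least $c_2K^{-1}L^{p/(2p+2)}$.*

**Proof.** Note that $\sigma^2n_*=n_*^{-2\gamma(p+1)}$.

(a) Take $\alpha=L^{1/(p+1)}\ge n_*^{-2\gamma}$. Then

$$\mathbb E\,\delta_\alpha^2\le3\eta N\sigma^2+\sigma^2\sum_{j\ge1}\frac1{1+(j/n_*)^{2\gamma}}\le c(\gamma)L .$$

Hence $\mathbb E\,\psi(\alpha)^2\le c(\gamma)\alpha^p$. As in Corollary 3, the approximation terms are bounded by a multiple of $\alpha^{p/2}$. Apply Theorems 1, 3 and 4.

(b) Put $x=L^{-1/(2\gamma(p+1))}\in[1,n_*]$ and $n=\lceil x\rceil$, so that $n\le\min\{2x,N\}$. We have $\sigma^2(n+\eta N)\ge L/2$. This is clear if $\eta N\ge n_*$. Otherwise $L\le2\sigma^2n_*$, which gives $n\ge x\ge n_*/2$.

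Let $\alpha=n^{-2\gamma}$, $\beta=4K^2\alpha$ and $X=\delta_\beta^2$. The first $n$ eigenvalues of $D_\beta$ are at least $1/(5K^2)$, so $\mathbb EX\ge L/(10K^2)$. Since $X$ is a nonnegative quadratic form in a centred Gaussian vector, $\mathbb EX^2\le3(\mathbb EX)^2$. By the Paley–Zygmund inequality, the event $X\ge L/(20K^2)$ has probability at least $1/12$.

Let $h$ be the $n$th right singular vector, scaled to the norm $(2x)^{-\gamma p}/(5K)$. Then $\pm h\in M_{p,1}$ and $\|Ah\|^2=\alpha\|h\|^2\le L/(25K^2)$. So (9) holds on the above event. By Lemma 2, the mean square errors at $h$ and $-h$ have sum at least $\|h\|^2/48$. Since $x^{-\gamma p}=L^{p/(2p+2)}$, the claim follows. □

For $\eta=0$ the rate is $\sigma^{2\gamma p/(2\gamma p+2\gamma+1)}$, uniformly in $N$. This is the minimax rate under Gaussian white noise [19], whereas (2) gives only $(\sigma^2N)^{p/(2p+2)}$. Under the assumptions of (b), bounded methods can retain the minimax rate exactly when

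$$\eta=O(n_*/N).$$

So the admissible relative error in the noise level is the number of recoverable coefficients divided by the number of data. A noise level computed from $\sigma$ alone has relative error of order $N^{-1/2}$. For this value of $\eta$ the condition becomes $\sqrt N=O(n_*)$, in agreement with the restriction found in [14–16].

## 6. Conclusion

For an exact or overestimated noise level, the accuracy that bounded methods can attain at a given noise vector is described, up to constants, by the effective noise level (4). Rule C attains this accuracy for every operator and on all solid sets at once. Rules MD and ME, and the Landweber and conjugate gradient methods with rule DI, attain it on Hölder source sets under the conditions of Corollary 3.

The sensitivity of these classical rules to $\delta$ is therefore not a defect that another quasi-optimal rule could remove. They exploit an exact noise level fully, and an overestimated one imposes a loss of the same order on every bounded method.

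The lower bounds are worst-case statements over solid sets. They leave room for better constants and for gains on particular solutions, such as those observed in [6]. Underestimation is covered only within the range of Theorem 3(b), or when a bound for its size is known.

## References

[1] H.W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

[2] V.A. Morozov, On the solution of functional equations by the method of regularization, Sov. Math. Dokl. 7 (1966) 414–417.

[3] T. Raus, On the discrepancy principle for solution of ill-posed problems with non-selfadjoint operators, Acta Comment. Univ. Tartu. 715 (1985) 12–20 (in Russian).

[4] H. Gfrerer, An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates, Math. Comp. 49 (1987) 507–522.

[5] U. Tautenhahn, U. Hämarik, The use of monotonicity for choosing the regularization parameter in ill-posed problems, Inverse Problems 15 (1999) 1487–1505.

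[6] U. Hämarik, R. Palm, T. Raus, A family of rules for parameter choice in Tikhonov regularization of ill-posed problems with inexact noise level, J. Comput. Appl. Math. 236 (2012) 2146–2157.

[7] T. Raus, U. Hämarik, On the quasioptimal regularization parameter choices for solving ill-posed problems, J. Inverse Ill-Posed Probl. 15 (2007) 419–439.

[8] A.B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, USSR Comput. Math. Math. Phys. 24 (4) (1984) 181–182.

[9] T. Raus, About regularization parameter choice in case of approximately given error bounds of data, Acta Comment. Univ. Tartu. 937 (1992) 77–89.

[10] A. Behrens, M. Iske, M. Jiang, P. Maass, S. Neumayer, A remark on an error analysis for classical and learned Tikhonov regularization schemes, arXiv:2604.00759.

[11] S. Kindermann, K. Raik, Heuristic parameter choice rules for Tikhonov regularisation with weakly bounded noise, arXiv:1809.06108.

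[12] P.P.B. Eggermont, V.N. LaRiccia, M.Z. Nashed, On weakly bounded noise in ill-posed problems, Inverse Problems 25 (2009) 115018.

[13] Q. Jin, P. Mathé, Oracle inequality for a statistical Raus–Gfrerer type rule, arXiv:1206.3101.

[14] G. Blanchard, M. Hoffmann, M. Reiß, Optimal adaptation for early stopping in statistical inverse problems, SIAM/ASA J. Uncertain. Quantif. 6 (2018) 1043–1075.

[15] G. Blanchard, M. Hoffmann, M. Reiß, Early stopping for statistical inverse problems via truncated SVD estimation, Electron. J. Stat. 12 (2018) 3204–3231.

[16] L. Hucker, M. Reiß, Early stopping for conjugate gradients in statistical inverse problems, arXiv:2406.15001.

[17] A.S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, USSR Comput. Math. Math. Phys. 26 (2) (1986) 7–16.

[18] M.E. Hochstenbach, L. Reichel, G. Rodriguez, Regularization parameter determination for discrete ill-posed problems, J. Comput. Appl. Math. 273 (2015) 132–149.

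[19] L. Cavalier, Nonparametric statistical inverse problems, Inverse Problems 24 (2008) 034004.
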